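# The price of plug-in rules in classification with reject option

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-in rule obtains its decisions for every rejection cost $d$ from one estimate of the regression function $\eta$. Other procedures, such as empirical risk minimizers, may start afresh at each cost. We determine how much accuracy the first approach can lose, with no structural assumption on the statistical model.

Suppose that the minimax regret is $O(n^{-\gamma})$ and that a margin condition with exponent $\alpha\in[0,1]$ holds, both uniformly in $d$. If $\gamma\le(1+\alpha)/(2+\alpha)$, one plug-in rule attains this rate at all costs. If $(1+\alpha)/(2+\alpha)<\gamma<1$, it does so up to a factor $\log n/\log\log n$, and if $\gamma\ge1$, up to a factor $\log n$. For every such $\alpha$ and $\gamma$ we construct a fixed model in which all plug-in rules lose the stated factor.

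We also prove a finite-sample bound that compares one plug-in rule with the minimax regret at each cost separately, and extend it to unequal misclassification costs.

*Keywords and phrases:* fast rates, margin condition, minimax regret, nested classifiers, plug-in rules, reject option.

## 1 Introduction

Let $(X,Y)\in\mathbb R^k\times\{0,1\}$ have distribution $P$, and let $\eta(x)=P\{Y=1\mid X=x\}$. A classifier $f:\mathbb R^k\to\{0,1,R\}$ either announces a label or rejects, at a cost $d\in[0,1/2]$. Its risk is
$$L_d(f)=d\,P\{f(X)=R\}+P\{f(X)\ne Y,\ f(X)\ne R\},$$
and its regret is $\Delta_d(f)=L_d(f)-\min_gL_d(g)$. The plug-in rule of a function $\widehat\eta$ is
$$f_{\widehat\eta,d}(x)=\begin{cases}0&\text{if }\widehat\eta(x)<d,\\ 1&\text{if }\widehat\eta(x)>1-d,\\ R&\text{otherwise.}\end{cases}$$
By Chow (1970), $f_{\eta,d}$ minimizes $L_d$.

Herbei and Wegkamp (2005) analyze two kinds of procedures, plug-in rules and empirical risk minimizers. Their bounds for both involve
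$$P_d(\delta)=P\{|\eta(X)-d|\le\delta\}+P\{|\eta(X)-(1-d)|\le\delta\}.$$
At a single cost $d>0$ the distinction is only one of method, since any classifier is the plug-in rule of a function with values in $\{0,1/2,1\}$. It becomes a real restriction when $d$ varies, as their speech recognition example shows. In their Section 3, one estimate produces a whole error-reject curve. In their Section 4, the tuning parameters are selected separately for $d=0.25$ and $d=0.5$, and they come out different. Nothing then prevents a recording from being labelled 0 at the more cautious cost and 1 at the other. Plug-in rules exclude such reversals. We ask whether they must be less accurate as a result.

A *model* $\mathcal P$ is any set of distributions. For procedures based on $n$ independent observations, define
$$\Delta_n^*(d)=\inf_{\widehat f}\sup_{P\in\mathcal P}\mathbb E\Delta_d(\widehat f),\qquad \Delta_n^{\rm plug}=\inf_{\widehat\eta}\sup_{0\le d\le1/2}\sup_{P\in\mathcal P}\mathbb E\Delta_d(f_{\widehat\eta,d}).$$
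Suppose that
$$\Delta_n^*(d)\le C_0n^{-\gamma}\quad\text{for all }n\ge1\text{ and all }d,\tag{1}$$
$$P_d(\delta)\le A\delta^\alpha\quad\text{for all }P\in\mathcal P,\ \delta>0\text{ and all }d.\tag{2}$$
Condition (2) is no restriction for $\alpha=0$, and it cannot hold at all costs if $\alpha>1$. Put $\gamma_\alpha=(1+\alpha)/(2+\alpha)$. Our answer is
$$\Delta_n^{\rm plug}\lesssim n^{-\gamma}\times\begin{cases}1&\text{if }\gamma\le\gamma_\alpha,\\[2pt] \log n/\log\log n&\text{if }\gamma_\alpha<\gamma<1,\\[2pt] \log n&\text{if }\gamma\ge1,\end{cases}\tag{3}$$
and neither logarithmic factor can be reduced for any $\alpha$ and $\gamma$. The first transition occurs exactly at the rate that Herbei and Wegkamp obtain for empirical risk minimization over a finite class.

Plug-in rules are known to be minimax in many particular models. Yang (1999) treats rich classes of regression functions, and Audibert and Tsybakov (2007) show that under smoothness and margin conditions plug-in rules can converge faster than $n^{-1/2}$, and even than $n^{-1}$. Langford and Zadrozny (2005) and Wang, Shen and Liu (2008) assemble an estimate of $\eta$ from cost-sensitive classifiers, with guarantees on its integrated error. Lee and Scott (2010) impose nesting on support vector machines.

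The closest work is on omniprediction (Gopalan et al., 2022), where one forecast must compete with a class of rules under many losses. For the threshold losses that arise here, Okoroafor, Kleinberg and Kim (2025), Gibbs and Tibshirani (2025) and Noarov and Roth (2026) obtain additive remainders of order $n^{-1/2}$, up to logarithms. Their benchmark need not contain the Bayes rule, and their methods give the first line of (3) when $\gamma<1/2$. Such a remainder cannot preserve a fast rate, however. The faster bounds of Okoroafor (2026) and Liu, Luo and Ratliff (2026) concern Lipschitz or mixable losses, which exclude $L_d$. We know of no earlier multiplicative comparison valid in every model, nor of a model in which all plug-in rules have a suboptimal rate.

Section 2 proves a bound at each individual cost, which gives the first and third lines of (3). Section 3 proves the second line, and Section 4 contains the lower bounds. Section 5 allows the two kinds of error to have different costs.

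Procedures may use auxiliary randomness during training, but their output is an ordinary function of $x$. The symbol $\mathbb E$ averages over the sample, this randomness and a new observation $X$, and we often omit the argument $X$. A *dyadic number* is one of $1,1/2,1/4,\dots$.

## 2 Plug-in rules in an arbitrary model

For $t\in[0,1]$ and a measurable set $B$, let
$$G_t(B)=\int_B(\eta-t)\,dP_X,\qquad D_t(B)=\int_B(t-\eta)_+\,dP_X+\int_{B^c}(\eta-t)_+\,dP_X .$$
We have $D_t(B)=G_t(\{\eta>t\})-G_t(B)$ and $L_d(f)=\mathbb EY-G_d(\{f\ne0\})-G_{1-d}(\{f=1\})$. Therefore
$$\Delta_d(f)=D_d(\{f\ne0\})+D_{1-d}(\{f=1\}),\tag{4}$$
which is Lemma 1 of Herbei and Wegkamp (2005).

Let $\rho_n(t)=\inf_{\widehat B}\sup_{P\in\mathcal P}\mathbb ED_t(\widehat B)$, the infimum being over sets constructed from $n$ observations. Then $\rho_n(0)=\rho_n(1)=0$, and both $t\mapsto D_t(B)$ and $\rho_n$ are 1-Lipschitz. By (4),
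$$\max\{\rho_n(d),\rho_n(1-d)\}\le\Delta_n^*(d).\tag{5}$$

Given sets with regret $r$ at all thresholds, one can locate $\eta(x)$ by bisection, at a price of order $r$ for each halving. We shall use a second sample to carry out all halvings down to length $1/(nr)$ at a total price of order $r$. In this section $C$ denotes a universal constant.

The first lemma performs one such step. Guarantees of this type are familiar from multi-group learning (Tosh and Hsu, 2022). Our proof combines a Gibbs draw (Zhang, 2006) with a stationary distribution, a device from the theory of internal regret (Blum and Mansour, 2007).

**Lemma 1.** *Let $S,C_1,\dots,C_M$ be fixed sets and $0\le a<b\le1$. From $N\ge0$ observations one can construct $T\subset S$ such that, for every $P$, the variable*
$$\xi=\max_{j\le M}\max\{G_b((C_j\cap S)\setminus T),\ -G_a(T\setminus C_j),\ 0\}$$
*satisfies $\mathbb E\xi\le C\log(2M)/\{(N+1)(b-a)\}$.*

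*Proof.* Each Boolean function of the $M$ indicators $\mathbb 1_{C_j}$ determines a subset $T$ of $S$, and we use the same letter for both. Consider the Markov chain on these finitely many functions that applies one of the $2M$ moves
$$T\mapsto T\cup(C_j\cap S),\qquad T\mapsto T\cap C_j,$$
chosen uniformly. Let $\Pi$ be a stationary distribution. With $c=(a+b)/2$ and $\lambda=(b-a)/2$, set
$$H(B)=\lambda\sum_{i\le N}(Y_i-c)\mathbb 1_B(X_i).$$
Draw $T$ with probability $\Pi(T)e^{H(T)}/Z$, where $Z$ is the normalizing constant.

Fix $j$, and let $F=C_j\cap S$ and $p=P_X(F)$. Stationarity gives
$$Z\ge\frac1{2M}\sum_T\Pi(T)e^{H(T\cup F)}=\frac{e^{H(F)}}{2M}\sum_T\Pi(T)e^{H(T\setminus F)}.$$
The probability of drawing $T$ is therefore at most $2Mw(T)e^{-H(F\setminus T)}$. Here $w(T)\propto\Pi(T)e^{H(T\setminus F)}$ is a probability vector that depends only on the observations outside $F$.

Let $0<u<p$; for $u\ge p$ the event $G_b(F\setminus T)>u$ is impossible. Condition on which observations fall in $F$, say $N_F$ of them, and on the values of the others. For fixed $B\subset F$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ yields
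$$\mathbb E\big[e^{-\lambda(Y-c)\mathbb 1_B(X)}\mid X\in F\big]\le1-\lambda G_b(B)/p.$$
Apply this with $B=F\setminus T$ and sum over those $T$ with $G_b(F\setminus T)>u$. Since $N_F$ is binomial and $\lambda u/p\le1$,
$$\mathbb P\{G_b(F\setminus T)>u\}\le2M\,\mathbb Ee^{-\lambda uN_F/p}\le2Me^{-N\lambda u/2}.$$

Next take $F=S\setminus C_j$ and the move $T\mapsto T\setminus F$. The probability of drawing $T$ is now at most $2Mw(T)e^{H(T\cap F)}$, and $\mathbb E[e^{\lambda(Y-c)\mathbb 1_B(X)}\mid X\in F]\le1+\lambda G_a(B)/p$. This gives the same tail bound for $-G_a(T\setminus C_j)$.

Hence $\mathbb P\{\xi>u\}\le4M^2e^{-N(b-a)u/4}$, and integration proves the claim for $N\ge1$. For $N=0$, use $\xi\le1$. □

For the next two lemmas we have two independent samples of size $n$, and we fix a dyadic number $r$. Let
$$\mathcal T=\{s\in r\mathbb Z\cap[0,1]:\ \rho_n(s)\le2r\}.$$
This set contains 0 and 1. For each $s\in\mathcal T$, use the first sample to construct a set $A_s$ with $\sup_{P\in\mathcal P}\mathbb ED_s(A_s)\le3r$. For $v\in[0,1]$ write
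$$v^-=\max\{s\in\mathcal T:s\le v\},\qquad v^+=\min\{s\in\mathcal T:s\ge v\}.$$
Let $h$ be the smallest dyadic number that is at least $\min\{1,1/(nr)\}$.

**Lemma 2.** *There is a data-dependent function $l:\mathbb R^k\to[0,1-h]$ such that, for all $P\in\mathcal P$ and $s\in\mathcal T$,*
$$\mathbb E(s-\eta)_+\mathbb 1\{l\ge s\}+\mathbb E(\eta-s)_+\mathbb 1\{l+h\le s\}\le Cr.$$

*Proof.* If $h=1$, take $l=0$. Otherwise $1/(nh)\le r$. Put $Q=2\log_2(1/h)$ and
$$\ell_{2m}=2^mh,\qquad \ell_{2m+1}=\tfrac32\,2^mh,\qquad \mathcal T_0=\{w^-,w^+:\ w\in\tfrac h2\mathbb Z\cap[0,1]\}.$$
Each $x$ starts with the interval $[0,1]$, of length $\ell_Q$. In step $q=Q,\dots,1$, one end of its interval is removed so that the length falls from $\ell_q$ to $\ell_{q-1}$. The final interval is $[l(x),l(x)+h]$. Intervals of length $\ell_{2m}$ or $\ell_{2m+1}$ have endpoints in $2^{m-1}h\mathbb Z$. Thus any point lies in at most four possible intervals of each length.

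Step $q$ uses its own block of $\lfloor n/(q(q+1))\rfloor$ observations from the second sample. For each possible interval $[u,v]$, let $S$ be the set of points that currently hold it, and put $a=v-\ell_{q-1}$ and $b=u+\ell_{q-1}$. Apply Lemma 1 to the empty set and the sets $A_s$, $s\in\mathcal T_0\cap[u,v]$. Points of $T$ receive $[a,v]$, and points of $S\setminus T$ receive $[u,b]$.

Here $b-a\ge\ell_q/3$ and $M\le1+6\ell_q/h$. Conditionally on the first sample and the earlier steps, the error of this split therefore satisfies
$$\mathbb E\xi\le Cq^32^{-q/2}/(nh)\le Cq^32^{-q/2}r.$$

We bound the second term in the lemma; the first is symmetric. It vanishes for $s=1$. Let $s\in\mathcal T_0$ with $s<1$, and let $U=\{l+h\le s\}$. Then $U$ is the disjoint union of the sets $S\setminus T$ over the splits with $b\le s<v$. For each such split,
$$G_s((A_s\cap S)\setminus T)\le G_b((A_s\cap S)\setminus T)\le\xi.$$
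There are at most four such splits per step, so $\mathbb EG_s(A_s\cap U)\le Cr$. The required bound follows from
$$\int_U(\eta-s)_+\,dP_X\le G_s(A_s\cap U)+D_s(A_s).$$

For general $s\in\mathcal T$, let $w$ be the largest multiple of $h/2$ not exceeding $s$. Then $w^+\in\mathcal T_0$, $w^+\le s$ and $\{l+h\le s\}=\{l+h\le w^+\}$. The bound at $w^+$ implies the bound at $s$. □

A *gap* is a closed interval whose endpoints are consecutive elements of $\mathcal T$.

**Lemma 3.** *One can assign to each $x$ a data-dependent gap $[a(x),b(x)]$ such that, for all $P\in\mathcal P$, all dyadic $g$ and all $c\in g\mathbb Z\cap[0,1]$,*
$$\mathbb E(c-\eta)_+\mathbb 1\{a\ge c\}+\mathbb E(\eta-c)_+\mathbb 1\{b\le c\}\le Cr\Big(1+\log_+\frac1{nrg}\Big).$$

*Proof.* Use Lemma 2 to replace $A_s$ by
$$\widetilde A_s=\{l\ge s\}\cup\big(A_s\cap\{l<s<l+h\}\big).$$
Start with $J=[0,1]$. While $J$ is longer than $r$, let $v$ be its midpoint and proceed as follows.

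- If $x\in\widetilde A_{v^+}$, replace $J$ by its right half.
- Otherwise, if $x\notin\widetilde A_{v^-}$, replace $J$ by its left half.
- In the remaining case, where necessarily $v\notin\mathcal T$, replace $J$ by $\{v\}$.

The final $J$ lies in a unique gap, which we assign to $x$.

We bound the first term, and may assume $c>0$. Let $\mathcal N$ consist of the points $v^-$ and $v^+$, where $v$ ranges over the midpoints of the dyadic intervals that contain $c$ in their interior. There is at most one such interval of each length, and all are longer than $g$.

Suppose $a(x)\ge c$, and consider the step at which the left endpoint of $J$ first becomes at least $c$. Either $x\in\widetilde A_{v^+}$ with $v^+\ge c$, or the search stops and $x\in\widetilde A_{v^-}$ with $v^-=a(x)$. In both cases $x\in\widetilde A_s$ for some $s\in\mathcal N$ with $s\ge c^+$. Unless $l(x)\ge c^+$, this forces $x\in A_s$ and $s<c^++h$. Consequently
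$$(c-\eta)_+\mathbb 1\{a\ge c\}\le(c^+-\eta)_+\mathbb 1\{l\ge c^+\}+\sum_{s\in\mathcal N\cap[c^+,\,c^++h)}(s-\eta)_+\mathbb 1_{A_s}.$$

The first term on the right has mean at most $Cr$ by Lemma 2. The sum has a nonrandom index set, and each summand has mean at most $3r$. Intervals of length at most $h$ contribute at most $2(\log_2(h/g))_+$ summands. Longer intervals have midpoints in $h\mathbb Z$, and at most four points $v^\pm$ with $v\in h\mathbb Z$ lie in $[c^+,c^++h)$. Since $h\le2/(nr)$, the bound follows.

The second term is treated in the same way, using the step at which the right endpoint first becomes at most $c$. □

Write $\varphi(r,\psi)=r\log(e+\psi/r)$, with $\varphi(0,\psi)=0$. This function is nondecreasing in both arguments and homogeneous of degree one.

**Theorem 4.** *For every model $\mathcal P$ and every $n$ there is an estimate $\widehat\eta$, based on $2n$ observations, such that for all $P\in\mathcal P$ and $0\le d\le1/2$,*
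$$\mathbb E\Delta_d(f_{\widehat\eta,d})\le C\varphi\big(\Delta_n^*(d),\Psi_n(d)\big),\qquad \Psi_n(d)=\inf_{0<\delta\le1}\Big\{\frac1{n\delta}+\delta P_d(\delta)\Big\}.$$

*Proof.* For $i=0,1,\dots$, let $[a_i(x),b_i(x)]$ be the gap of Lemma 3 with $r=2^{-i}$. The same two samples are used for every $i$. Let $u_{-1}=1/2$, let $u_i(x)$ be the point of $[a_i(x),b_i(x)]$ nearest to $u_{i-1}(x)$, and set $\widehat\eta=\limsup_iu_i$. In this way, thresholds with smaller minimax regret overrule the others.

Fix $t\in(0,1]$ and dyadic numbers $g\ge r=2^{-j}\ge\rho_n(t)$. Let $s$ and $c$ be the largest multiples of $r$ and of $g$, respectively, that are strictly below $t$. Then $t-g\le c\le s$. Also $\rho_n(s)\le2r$, so $s$ belongs to the set $\mathcal T$ for $r$.

If $a_i(x)<s$ for all $i\ge j$, then $u_j(x)\le b_j(x)\le s$. By induction $u_i(x)\le s$ for all $i\ge j$, and so $\widehat\eta(x)<t$. Hence
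$$\{\widehat\eta\ge t\}\subset\bigcup_{i\ge j}\{a_i\ge c\}.$$
Moreover $t-\eta\le2(c-\eta)$ when $t-\eta>2g$. Summing Lemma 3 over $i\ge j$ gives
$$\mathbb E(t-\eta)_+\mathbb 1\{\widehat\eta\ge t\}\le2gP\{|\eta-t|\le2g\}+Cr\Big(1+\log_+\frac1{nrg}\Big).\tag{6}$$

Given $\delta\in(0,1]$, put
$$\psi=\frac1{n\delta}+\delta P\{|\eta-t|\le\delta\},\qquad g_0=\frac\delta2\min\Big\{1,\frac r\psi\Big\}.$$
Let $g$ be the largest dyadic number not exceeding $\max\{r,g_0\}$. The first term of (6) is then at most $2r$. Since $g\ge g_0/2$, we also have $1/(nrg)\le4\max\{1,\psi/r\}^2$. Thus (6) is at most $C\varphi(r,\psi)$.

The event $\{\widehat\eta\le t\}$ is handled symmetrically. Take infima over $r$ and $\delta$, and write $\psi_n(t)$ for the infimum of $\psi$. We obtain, for all $t\in[0,1]$,
$$\mathbb E(t-\eta)_+\mathbb 1\{\widehat\eta\ge t\}+\mathbb E(\eta-t)_+\mathbb 1\{\widehat\eta\le t\}\le C\varphi(\rho_n(t),\psi_n(t)).\tag{7}$$
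The left side bounds both $\mathbb ED_t(\{\widehat\eta\ge t\})$ and $\mathbb ED_t(\{\widehat\eta>t\})$. Now apply (4) and (5). □

**Remark.** (a) Under (2), $\Psi_n(d)\le(1+A)n^{-\gamma_\alpha}$. Theorem 4 therefore gives the first and third lines of (3).

(b) The theorem requires no uniformity in $d$. Suppose that, throughout the model, the Bayes rule at cost $d$ lies in a class of $M_d\ge2$ classifiers, and that $P_d(\delta)\le A_d\delta^{\alpha_d}$ for some $\alpha_d\ge0$. Theorem 5 of Herbei and Wegkamp (2005) bounds the expected regret of the empirical risk minimizer by a multiple of
$$(\log M_d/n)^{(1+\alpha_d)/(2+\alpha_d)}.$$
This is at least of the order of $\Psi_n(d)$. One plug-in rule thus attains the same rate at every cost where these assumptions hold, even if the classes for different costs are unrelated.

## 3 Rates slower than $1/n$

In this section (1) holds with $0<\gamma<1$, the constant $C$ may depend on $C_0$ and $\gamma$, and $n$ is large. The condition $\gamma<1$ allows us to cut the sample into about $\log n$ blocks while inflating the regret by only $(\log n)^\gamma$.

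We use these blocks to build a pilot estimate, and replace bisection by a search with many branches that starts from the pilot. Starting a search at a predicted position is a standard idea in algorithm design (Mitzenmacher and Vassilvitskii, 2022). The pilot comes from the exponential potential used in online load balancing (Aspnes et al., 1997).

Let
$$m=\lceil(\log n)^{(1-\gamma)/2}\rceil,\qquad \Lambda=\lceil\gamma\log n/\log m\rceil,\qquad\Gamma_l=m^{-l}\mathbb Z\cap[0,1].$$
The grid $\Gamma=\Gamma_\Lambda$ has mesh at most $n^{-\gamma}$ and at most $n$ points.

**Lemma 5.** *From two thirds of the sample one can construct sets $B_s$, $s\in\Gamma$, and a function $\widetilde\eta$ with the following property. If*
$$c_s(u,x)=(s-u)_+\mathbb 1\{x\in B_s\}+(u-s)_+\mathbb 1\{x\notin B_s\},$$
*then for all $P\in\mathcal P$ and $s\in\Gamma$,*
$$\mathbb ED_s(B_s)+\mathbb Ec_s(\widetilde\eta(X),X)\le C(\log n/n)^\gamma.$$

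*Proof.* Divide the first third into $J=\lceil16\log n\rceil$ blocks of equal size. By (1) and (5), for each $s$ there is a rule that turns one block into a set with $\mathbb ED_s\le r_1=C(\log n/n)^\gamma$. Let $B_s$ be the majority vote of the $J$ resulting sets.

Let $p_s(x)$ be the probability that one block puts $x$ on the wrong side of $s$. Then $\int|\eta-s|p_s\,dP_X\le r_1$, so the points with $p_s>1/4$ contribute at most $4r_1$ to $D_s(B_s)$ for every realization of the sample. At any other point the vote errs with probability at most $e^{-J/8}\le n^{-2}$, by Hoeffding's inequality. Hence $\overline D=\max_sD_s(B_s)$ satisfies
$$\mathbb E\overline D\le4r_1+1/n.$$

Condition on the sets $B_s$, and let $X_1,\dots,X_N$ come from the second third. Define recursively
$$w_j(s)=\exp\sum_{i<j}c_s(\eta_i(X_i),X_i),\qquad \eta_j(x)\in\mathop{\rm argmin}_{u\in\Gamma}\sum_sw_j(s)c_s(u,x),$$
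choosing the smallest minimizer. The criterion is linear between grid points, so $\eta_j(x)$ does at least as well as $u=\eta(x)$. Furthermore $\int c_s(\eta(x),x)\,dP_X(x)=D_s(B_s)\le\overline D$.

Put $W_j=\sum_sw_j(s)$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E[W_{j+1}\mid X_1,\dots,X_{j-1}]\le(1+2\overline D)W_j$. Jensen's inequality now shows that, for every $s$,
$$\sum_{j\le N}\mathbb Ec_s(\eta_j(X_j),X_j)\le\log\mathbb EW_{N+1}\le\log n+2N\overline D.$$
Let $\widetilde\eta$ be one of $\eta_1,\dots,\eta_N$, chosen uniformly. As $\eta_j$ is independent of $X_j$, dividing by $N$ and averaging over the sets $B_s$ completes the proof. □

**Theorem 6.** *If (1) holds with $0<\gamma<1$, then for all large $n$,*
$$\Delta_n^{\rm plug}\le Cn^{-\gamma}\frac{\log n}{\log\log n}.$$

*Proof.* From the last third of the sample, construct sets $A_s$, $s\in\Gamma$, with $\mathbb ED_s(A_s)\le Cn^{-\gamma}$. Take $A_0=\mathbb R^k$ and $A_1=\emptyset$.

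For each $x$ we define nested intervals $[a_l,b_l]$, $0\le l\le\Lambda$. Their endpoints are consecutive points of $\Gamma_l$ such that $x\in A_{a_l}$ and $x\notin A_{b_l}$. Begin with $[0,1]$. At level $l$, let $z$ be a point of $\Gamma_l\cap[a_{l-1},b_{l-1}]$ nearest to $\widetilde\eta(x)$.

- If $x\in A_z$, move right along $\Gamma_l$ to the first $s$ with $x\notin A_s$, and call it $b_l$.
- If $x\notin A_z$, move left to the first $s$ with $x\in A_s$, and call it $a_l$.

In either case, for $s\in\Gamma_l$,
$$x\in A_s\ \text{ if }z\le s\le a_l,\qquad x\notin A_s\ \text{ if }b_l\le s\le z.\tag{8}$$
Set $\widehat\eta(x)=(a_\Lambda+b_\Lambda)/2$.

Fix $t\in\Gamma$ with $t>0$. Let $t_l$ be the smallest point of $\Gamma_l$ that is at least $t$, and $s_l$ the largest point of $\Gamma_{l-1}$ strictly below $t$. We claim that
$$\begin{aligned}(t-\eta)_+\mathbb 1\{\widehat\eta>t\}\le{}&(t-\eta)_+\mathbb 1_{B_t}+4m\,c_t(\widetilde\eta(x),x)\\&+\sum_{l=1}^\Lambda\Big\{(t_l-\eta)_+\mathbb 1_{A_{t_l}}+2(s_l-\eta)_+\mathbb 1_{A_{s_l}}\Big\}.\end{aligned}\tag{9}$$

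Suppose $\eta(x)<t<\widehat\eta(x)$, and let $l$ be the first level with $a_l\ge t$. Then $t_l\le a_l$ and $a_{l-1}=s_l$, so that $x\in A_{s_l}$. If $x\in B_t$ or $x\in A_{t_l}$, the claim is immediate. If $t-\eta>2m^{1-l}$, it follows from $t-\eta\le2(s_l-\eta)$.

In the remaining case, (8) gives $t_l<z$. Since $z$ is at least as near to $\widetilde\eta(x)$ as $t_l$ is, we have $\widetilde\eta(x)\ge t+m^{-l}/2$. As $x\notin B_t$,
$$t-\eta\le2m^{1-l}\le4m(\widetilde\eta(x)-t)=4m\,c_t(\widetilde\eta(x),x).$$
This proves (9), and a symmetric inequality holds for $(\eta-t)_+\mathbb 1\{\widehat\eta<t\}$.

Taking expectations and using Lemma 5, we find for every $t\in\Gamma$ that
$$\mathbb ED_t(\{\widehat\eta>t\})\le Cm\Big(\frac{\log n}n\Big)^\gamma+C\Lambda n^{-\gamma}\le Cn^{-\gamma}\Big\{(\log n)^{(1+\gamma)/2}+\frac{\log n}{\log\log n}\Big\}.$$
For general $t$, each of the sets $\{\widehat\eta>t\}$ and $\{\widehat\eta\ge t\}$ equals $\{\widehat\eta>s\}$ for some $s\in\Gamma$ within $n^{-\gamma}$ of $t$. The Lipschitz property of $D_t$ and (4) finish the proof. □

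## 4 Lower bounds

We arrange the costs along a binary tree and hide one path in the distribution. A rule that is told $d$ can act as if the hidden path led to $d$, and it pays substantially only where the two paths separate. A plug-in rule must commit itself at every node before $d$ is known.

Fix $\alpha\in[0,1]$, positive integers $n$ and $L$, and positive numbers $r$, $\lambda\le1/4$ and $\delta_0\le1/8$ such that
$$2^{L+1}\le n,\qquad4\lambda^{-2L}r\le\delta_0^{1+\alpha},\qquad500\,nr\delta_0\le1.\tag{10}$$
Let $\delta_j=\delta_0\lambda^j$. To each word $v\in\{-1,+1\}^j$, $0\le j\le L$, attach a centre $c_v$ and a window $W_v$ by
$$c_\emptyset=\tfrac14,\qquad c_{(v,\pm1)}=c_v\pm\delta_{j+1},\qquad W_v=(c_v-\delta_j,c_v+\delta_j).$$
The windows of the two children of $v$ lie inside $W_v$, on opposite sides of $c_v$ and within $2\delta_{j+1}$ of it. All windows lie in $(1/8,3/8)$.

For $\omega\in\{-1,+1\}^L$ we define a distribution $P_\omega$. The variable $X$ falls in one of finitely many *cells*, which are disjoint unit segments of a line in $\mathbb R^k$. Its position $u\in(0,1)$ within the cell is uniform. There are four kinds of cells.

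- Each word $v$ of length $j<L$ has a *signal* cell of mass $r/\delta_j$, on which
$$\eta=\begin{cases}c_v+\omega_{j+1}\delta_ju&\text{if }v\text{ is a prefix of }\omega,\\ c_v+\delta_{j+1}u&\text{otherwise.}\end{cases}\tag{11}$$
- Each word has a *flag* cell, of mass $0$ if the word is a prefix of $\omega$ and $1/(20n)$ otherwise.
- Each word of length $L$ has a *key* cell, of mass $1/(20n)$ if the word is $\omega$ and $0$ otherwise.
- One *background* cell carries the remaining mass.

Outside the signal cells, $\eta=u$.

The signal cells have total mass at most $\lambda^{-2L}r/\delta_0\le1/4$, so the background has mass at least $1/2$. Their contribution to the density of $\eta(X)$ is at most $\sum_{j<L}r/(\delta_j\delta_{j+1})\le\lambda^{-2L}r/\delta_0^2$. By (10), for all $t$ and $\delta$,
$$P_\omega\{|\eta-t|\le\delta\}\le\min\{1,2\delta\}+\frac{\lambda^{-2L}r}{\delta_0}\min\Big\{1,\frac{2\delta}{\delta_0}\Big\}\le3\delta^\alpha.$$
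Thus (2) holds with $A=6$.

**Lemma 7.** *For every $d$ and every sample size $N\ge1$ there is a rule $\widehat f$ such that, under every $P_\omega$,*
$$\mathbb E\Delta_d(\widehat f)\le re^{-N/(20n)}\big(2+3\lambda\min\{L,20n/N\}\big).$$

*Proof.* If a key cell is observed, then $\omega$ is known and we use the Bayes rule. Otherwise we apply Chow's rule to a guess for $\eta$ that depends on $d$. Outside the signal cells, $\eta$ is known. On the signal cell of a word $v$ of length $j$, we guess $c_v+\sigma\delta_ju$ if $d\in W_{(v,\sigma)}$ and no flag of a prefix of $v$, including $v$ itself, has been observed. In all other cases we guess the second line of (11).

On this cell both $\eta$ and the guess take values in $W_v$, so there is no loss unless $d\in W_v$. If $v$ is a prefix of $\omega$, the guess is correct whenever $d\in W_{(v,\omega_{j+1})}$. Therefore at most one prefix of $\omega$ causes a loss, and that loss is at most $2r$.

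If $v$ is not a prefix of $\omega$, a wrong guess requires $d$ to lie in the window of a child of $v$. Then $|\eta-d|\le3\delta_{j+1}$ on the cell, and the loss is at most $3\lambda r$. These words form a chain of length at most $L$. The $i$th word of the chain has at least $i$ prefixes whose flags have positive mass. It causes a loss only if these flags and the key are all missed, which has probability at most $e^{-(i+1)N/(20n)}$. Summing over $i$ proves the lemma. □

The next proof uses a second moment calculation over random paths, as in Arias-Castro et al. (2008).

**Lemma 8.** *For every estimate $\widehat\eta$ based on at most $n$ observations there is an $\omega$ such that, under $P_\omega$ and at the cost $d=c_\omega$,*
$$\mathbb E\Delta_d(f_{\widehat\eta,d})\ge rL/80.$$

*Proof.* Let $\omega$ be uniform. Fix a word $v$ of length $j<L$, and let $Q_\pm$ be the law of $n$ observations given that $\omega$ begins with $(v,\pm1)$. We first show that the total variation distance between $Q_+$ and $Q_-$ is at most $3/5$.

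Let $P'_\omega$ be obtained from $P_\omega$ by moving the mass of the key to the background, and let $Q'_\pm$ be the corresponding mixtures. The distance between $Q_\pm$ and $Q'_\pm$ is at most $1/20$.

Define a reference distribution $P^v$ as follows. It has no key, and the flags of mass zero are exactly those of the prefixes of $v$. On the signal cells of the proper prefixes of $v$ it follows the first line of (11), with the signs given by $v$. On all other signal cells it follows the second line.

Suppose that $\omega$ and $\omega'$ extend $v$ and have exactly $i$ common prefixes longer than $v$. Then
$$\int\frac{dP'_\omega\,dP'_{\omega'}}{dP^v}-1=\int\frac{(dP'_\omega-dP^v)(dP'_{\omega'}-dP^v)}{dP^v}\le\frac i{20n}+2\Big(\frac L{20n}\Big)^2+\sum_{l<L}\frac r{\delta_l}\,\frac{(2\delta_l)^2}{7/64}.$$
The three terms come from the flags, the background and the signal cells, on which $\eta(1-\eta)\ge7/64$. By (10), the second is at most $1/(200n)$ and the third is at most $50r\delta_0\le1/(10n)$.

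For independent uniform extensions of $(v,\pm1)$, the number $i$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $1/2$. Hence
$$\int\frac{(dQ'_\pm)^2}{d(P^v)^{\otimes n}}\le e^{0.105}\sum_{i\ge1}2^{-i}e^{i/20}<\frac54.$$
By the Cauchy–Schwarz inequality, each $Q'_\pm$ is within $1/4$ of $(P^v)^{\otimes n}$ in total variation. The distance between $Q_+$ and $Q_-$ is therefore at most $2(1/4+1/20)=3/5$. Given the prefix $v$, any guess of $\omega_{j+1}$ is wrong with probability at least $1/5$.

Now let $x$ lie in the signal cell of $v$, with $u\ge3/4$. Consider the guess that equals $+1$ if $\widehat\eta(x)>c_v$ and $-1$ otherwise. For $d=c_\omega$ we have
$$0<\omega_{j+1}(d-c_v)<\delta_j/2,\qquad\omega_{j+1}(\eta(x)-d)\ge\delta_j/4.$$
When the guess is wrong, $\widehat\eta(x)$ and $\eta(x)$ are thus on strictly opposite sides of $d$. By (4), level $j$ contributes at least
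$$\frac r{4\delta_j}\cdot\frac{\delta_j}4\cdot\frac15=\frac r{80}$$
to the expected regret averaged over $\omega$. There are $L$ levels. □

**Theorem 9.** *Let $\alpha\in[0,1]$ and $\gamma>\gamma_\alpha$. There are a model satisfying (1) and (2), not depending on the sample size, and a constant $c>0$ such that, for all large $N$,*
$$\Delta_N^{\rm plug}\ge cN^{-\gamma}\times\begin{cases}\log N/\log\log N&\text{if }\gamma<1,\\ \log N&\text{if }\gamma\ge1.\end{cases}$$

*Proof.* Let $\varepsilon=\min\{\gamma-\gamma_\alpha,1\}/4$. For $n$ a power of two, choose
$$r=n^{-\gamma},\qquad\delta_0=\tfrac18n^{-1/(2+\alpha)},\qquad\lambda=\begin{cases}1/\log n&\text{if }\gamma<1,\\1/4&\text{if }\gamma\ge1,\end{cases}\qquad L=\Big\lfloor\frac{\varepsilon\log n}{\log(1/\lambda)}\Big\rfloor.$$
Then
$$\lambda^{-2L}\le n^{2\varepsilon},\qquad \delta_0^{1+\alpha}/r\ge n^{\gamma-\gamma_\alpha}/64,\qquad nr\delta_0=n^{\gamma_\alpha-\gamma}/8.$$
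For all $n\ge n_0$ we therefore have $L\ge1$, $\lambda\le1/4$ and (10). Let $\mathcal P$ be the union of the resulting families $\{P_\omega\}$, placed on disjoint collections of cells. It satisfies (2).

To verify (1) at sample size $N$, use the rule of Lemma 7 on each collection of cells. There are three cases.

- If $N\le n$ and $\gamma<1$, then $\lambda L\le1$ and the regret is at most $5n^{-\gamma}\le5N^{-\gamma}$.
- If $N\le n$ and $\gamma\ge1$, it is at most $17n^{1-\gamma}/N\le17N^{-\gamma}$.
- If $N>n$, it is at most $17n^{-\gamma}e^{-N/(20n)}\le C_\gamma N^{-\gamma}$.

For the lower bound, apply Lemma 8 with the power of two $n\in[N,2N)$. □

Theorems 4, 6 and 9 together establish (3) and its sharpness. The lower bound concerns the worst model satisfying (1) and (2); in a particular model, plug-in rules may lose nothing.

**Remark.** Theorem 6 uses (1) at sample sizes of order $n/\log n$, and some assumption at smaller sample sizes is necessary. Take $\gamma_\alpha<\gamma<1$, but use $\lambda=1/4$ in the construction for a single $n$. Lemma 7 gives $\sup_d\Delta_{n/2}^*(d)\le32n^{-\gamma}$, whereas Lemma 8 gives $\Delta_n^{\rm plug}\ge cn^{-\gamma}\log n$. Thus Theorem 4, which involves the minimax regret at one sample size only, needs its full logarithm for every $\gamma>\gamma_\alpha$.

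## 5 Unequal misclassification costs

Herbei and Wegkamp (2005, Section 5) also consider the risk
$$L_{d,\theta}(f)=dP\{f(X)=R\}+P\{Y=1,f(X)=0\}+\theta P\{Y=0,f(X)=1\}.$$
Let $\theta>0$ and $0\le d\le\theta/(1+\theta)$. The plug-in rule $f_{\widehat\eta,d,\theta}$ now has thresholds $d$ and $1-d/\theta$. Write $\Delta_{d,\theta}$ for the regret and $\Delta_n^*(d,\theta)$ for its minimax value. No new estimate is needed for this larger family of problems.

**Theorem 10.** *The estimate of Theorem 4 satisfies, for all $P\in\mathcal P$ and all such $(d,\theta)$,*
$$\mathbb E\Delta_{d,\theta}(f_{\widehat\eta,d,\theta})\le C\varphi\big(\Delta_n^*(d,\theta),\ \psi_n(d)+\theta\psi_n(1-d/\theta)\big),$$
*where $C$ is universal and $\psi_n$ is as in (7).*

*Proof.* The calculation leading to (4) gives
$$\Delta_{d,\theta}(f)=D_d(\{f\ne0\})+\theta D_{1-d/\theta}(\{f=1\}).$$
Hence $\Delta_n^*(d,\theta)\ge\max\{\rho_n(d),\theta\rho_n(1-d/\theta)\}$. Apply (7) at both thresholds, and use the homogeneity and monotonicity of $\varphi$. □
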